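# ANSIG Without Aliasing: Sampling Shapes of Any Size on a Circle (or How Closely the Zeros of an Exponential Sum Can Follow One)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analytic signature (ANSIG) of a bag of $n$ planar points determines the bag, but only $K$ samples of it, taken on the unit circle, are stored. We ask whether some $K$ depending on $n$ alone keeps all bags apart, however large their coordinates. For equispaced samples on a line, aliasing makes this impossible. We show that on a circle $K=n^{5/2+o(1)}$ samples suffice, even if every node is displaced arbitrarily by up to $1/K$. With such displacements allowed, the exponent $5/2$ is optimal. Both facts follow from a result about exponential sums: the zeros of a sum of $N$ exponentials, with unrestricted complex frequencies, stay at distance $N^{-5/2-o(1)}$ from most of the unit circle, and they can come within $O(N^{-5/2})$ of all of it. The extremal sums are built from a theta function.

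## I. Introduction

This paper studies what is lost when the signature of a shape is sampled. Rodrigues, Xavier, and Aguiar [1] represent a bag of unlabeled points $\boldsymbol z\in\mathbb C^n$ by the entire function

$$a(\boldsymbol z,\xi)=\frac1n\sum_{m=1}^n e^{z_m\xi}.$$

They prove that it is a *maximal invariant*: it determines $\boldsymbol z$ up to a permutation. They then replace it by the vector $a_K(\boldsymbol z)$ of its values at the nodes $W_K^k$, where $W_K=e^{2\pi i/K}$, and leave the choice of $K$ open.

Had the nodes been $k/K$, on a segment, moving a landmark by $2\pi iK$ would change no sample. Can large shapes alias in a similar way on the circle, or is $a_K$ a maximal invariant on all of $\mathbb C^n$ once $K$ is large in terms of $n$?

### A. Sampling exponential sums

The difference of the signatures of two distinct bags is a nonzero *exponential sum*

$$f(\xi)=\sum_{\lambda\in\Lambda}c_\lambda e^{\lambda\xi},\qquad \Lambda\subset\mathbb C,\quad c_\lambda\neq0,$$

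with at most $2n$ terms. We call the elements of $\Lambda$ its *frequencies*. The question is whether $f$ can vanish at every node.

Classical estimates need a bound on the frequencies. Tijdeman [2] showed that a sum of $N$ terms has at most $3(N-1)+4\max|\lambda|$ zeros in the unit disc. Hence $O(n)$ samples suffice for shapes that have been centered and rescaled as in [1]. Crespo and Aguiar [3] estimated the effective bandwidth for such shapes. The inequalities of Turán [4] and Nazarov [5] are insensitive to oscillation, but concern sets of positive measure. Their extension to finite subsets of a line, by Friedland and Yomdin [6], necessarily depends on the frequencies.

Two approaches avoid this dependence by using other nodes. The finite witness theorem of Amir *et al.* [7] implies that $O(n)$ *generic* nodes suffice, but it certifies no particular set. Sauer's universal interpolation spaces [8], applied to the pairs $(e^\lambda,e^{i\lambda})$, give $O(n\log n)$ explicit nodes in a lattice, and rely on its additive structure. For the roots of unity we know of no earlier bound in terms of $n$ alone.

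We use an idea that goes back to Pólya [9]: compare $\log|f|$ with a maximum of affine functions. Ergür, Paouris, and Rojas [10] made this quantitative for real frequencies, with errors that depend on the minimal spacing. Here neither spacing nor size is controlled. Curvature also obstructs vanishing in the work of Bourgain and Rudnick [11] on toral eigenfunctions, which concerns vanishing along an entire curve.

### B. Our approach: gaps between the zeros

We determine the exponent of the largest gap that the zeros must leave on the unit circle $\mathbb S^1$. We write $|E|$ for the arc length of $E\subset\mathbb S^1$.

**Gaps.** *For every $\varepsilon>0$ and $N\ge2$, every nonzero exponential sum $f$ with at most $N$ terms satisfies*

$$\Big|\big\{\xi\in\mathbb S^1:\ \operatorname{dist}(\xi,f^{-1}(0))\le N^{-5/2-\varepsilon}\big\}\Big|\le \frac{C_\varepsilon}{\log N}.\tag{1}$$

**Sharpness.** *For every $\kappa\in(0,1]$ and $K\ge1$, some nonzero exponential sum $f$ with at most $C_\kappa K^{2/5}$ terms satisfies*

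$$\operatorname{dist}(W_K^k,f^{-1}(0))<\kappa/K\quad\text{for all }k.\tag{2}$$

Call nodes $\xi_0,\dots,\xi_{K-1}\in\mathbb C$ *admissible* if $|\xi_k-W_K^k|\le1/K$ for all $k$. The two statements answer our question as follows.

**Sampling the ANSIG.** *If $K\ge C_\varepsilon n^{5/2+\varepsilon}$, the samples at any admissible nodes form a maximal invariant on $\mathbb C^n$. In particular, so does $a_K$. If $K\le cn^{5/2}$, where $c>0$ is an absolute constant, this fails for some admissible nodes.*

The exponent arises as follows. Along a typical arc of length about $1/N$, we approximate $\log|f|$ by a maximum of boundedly many affine functions, with error about $\sqrt N$ rather than the error of order $N$ in Turán's method. Because the arc is curved, a single affine function dominates on most discs of radius about $N^{-2}$ centered on it. Each such disc then holds at most about $\sqrt N$ zeros.

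### C. Paper organization

Section II treats sums whose frequencies are close together. Section III bounds the cancellation between several such sums. Section IV uses curvature to prove (1) and the maximal invariance. Section V proves (2) and constructs shapes with equal samples. Section VI concludes.

## II. Narrow spectra: regular points and blocks

We write $D=d/d\xi$, and $\mathbb D(\xi,r)$ for the closed disc with center $\xi$ and radius $r$. The constant $C$ may change from line to line, and is absolute in this section. We often use that a disc of radius $t$ meets $\mathbb S^1$ in measure at most $Ct$, and a strip of width $t$ in measure at most $C\sqrt t$.

### A. Growth and factorization

Let $g\not\equiv0$ have at most $N_0$ terms, with frequencies of modulus at most $L$. Let $\mathcal M(r)$ be the maximum of $|g|$ on $\mathbb D(\xi_0,r)$. Tijdeman's growth estimate [2] states that

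$$\mathcal M(R)\le N_0(R/r)^{N_0-1}e^{L(R+r)}\mathcal M(r),\qquad R\ge r>0.\tag{3}$$

We recall the reason. Newton interpolation of $\lambda\mapsto e^{\lambda\eta}$ at the frequencies writes $g(\xi_0+\eta)$ as a combination of the numbers $\prod_{j\le k}(D-\lambda_j)g(\xi_0)$, $k<N_0$. The coefficients are at most $|\eta|^ke^{L|\eta|}/k!$ in modulus. By Cauchy's estimates, the numbers are at most $k!\,r^{-k}e^{Lr}\mathcal M(r)$.

Fix $s>0$ and put $Z=N_0+Ls$, so that $\mathcal M(11s)\le e^{CZ}\mathcal M(s)$. Jensen's formula, centered at a point where $\mathcal M(s)$ is attained, shows that $g$ has at most $CZ$ zeros $\zeta_j$ in $\mathbb D(\xi_0,4s)$. Write

$$g(\xi)=h(\xi)\prod_j\frac{\xi-\zeta_j}{s}.$$

The maximum principle gives $|h|\le\mathcal M(5s)$ on $\mathbb D(\xi_0,5s)$. At the point just mentioned, $|h|\ge e^{-CZ}\mathcal M(s)$. Harnack's inequality for $\log\mathcal M(5s)-\log|h|$ therefore yields

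$$|h|\ge e^{-CZ}\mathcal M(s),\qquad |h'/h|\le CZ/s\qquad\text{on }\mathbb D(\xi_0,3s).\tag{4}$$

### B. Regular points

We say that $g$ is *$(\mu,B)$-regular* at $\xi$ if

$$|g(\xi+\eta)|\le|g(\xi)|\exp\big(\operatorname{Re}(\mu\eta)+B|\eta|\big)\quad\text{for all }\eta\in\mathbb C.$$

Cauchy's estimate on the circle $|\eta|=k/B$ then gives

$$|(D-\mu)^kg(\xi)|\le(3B)^k|g(\xi)|,\qquad k\ge1.\tag{5}$$

**Most points are regular.** *Let $g\not\equiv0$ have at most $N_0$ terms, with frequencies in $\mathbb D(\mu,L)$. Let $I$ be an arc of length $s\le1$, let $Z=N_0+Ls$, and let $0<\theta<1/2$. Outside a subset of $I$ of measure $C\theta s$, the sum $g$ is $(\mu,B)$-regular with*

$$B=\frac{CZ}{\theta s}\log\frac Z\theta.\tag{6}$$

To prove this, assume $\mu=0$, take $\xi_0\in I$, and set

$$\beta(\xi)=CZ/s+\sum_j|\xi-\zeta_j|^{-1}.$$

If $\xi\in I$ is not a zero, the factorization and (4) give $|g(\xi+\eta)|\le|g(\xi)|e^{\beta(\xi)|\eta|}$ for $|\eta|\le s$. Applying (3) with center $\xi$ extends this to all $\eta$, with $C\beta$ in place of $\beta$.

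Now remove from $I$ the points within $\theta s/Z$ of some $\zeta_j$. They have measure at most $C\theta s$. The integral of $\beta$ over the rest is at most $CZ\log(Z/\theta)$, and Markov's inequality gives (6).

### C. Blocks

From now until the end of Section IV, $f$ is a fixed nonzero sum with at most $N$ terms. For $S\subset\Lambda$, let $f_S$ be the sum of the terms with frequencies in $S$.

Link two frequencies if their distance is at most $1$, and call the connected components *blocks*. A block $b$ has diameter less than its cardinality $\#b$. Choose $\mu_b\in b$ and define the affine function

$$\ell_b(\xi)=\operatorname{Re}(\mu_b\xi)+\log\max_{|\eta|\le2}|f_b(\eta)e^{-\mu_b\eta}|.$$

Thus $|f_b|\le e^{\ell_b}$ on $\mathbb D(0,2)$. Apply (4) to each $f_be^{-\mu_b\xi}$, with $\xi_0=0$ and $s=2$. There are at most $CN$ zeros $\zeta_j$ in total. After excluding the points within $N^{-2}$ of them, we obtain

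$$|f_b(\xi)|\ge N^{-C\#b}e^{\ell_b(\xi)}\quad\text{for every block }b,\tag{7}$$

for all $\xi\in\mathbb S^1$ outside a set of measure $C/N$.

## III. Controlling cancellation

Fix an integer $P\ge2$. In this section and the next, constants may depend on $P$, and $N$ is large in terms of $P$.

### A. Layouts

Let $S$ be a union of blocks. A *layout* of $S$ is a partition into at most $P$ *cores*, each a union of blocks, and any number of *free* blocks. We show that the amount of cancellation is governed by the free blocks, however many terms the cores contain.

**Bounded cancellation.** *Let $I$ be an arc with $N^{-1/2}\le|I|\le1$, let $N^{3/2}\le L\le N^2$, and let $m\ge1$. Suppose $S$ has a layout whose cores have diameter at most $L$ and whose free blocks contain at most $m$ frequencies in total. By merging cores with each other and with free blocks, one obtains a layout with core diameters at most $L\log^CN$ such that*

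$$|f_X(\xi)|\le N^{Cm}|f_S(\xi)|\quad\text{for every part }X,\tag{8}$$

*for all $\xi\in I$ outside a set of measure $C|I|/\log N$.*

We first construct the new layout. Choose a frequency in each core as a center, and start with radius $r=L$. While two centers are within $r\log^4N$ of each other, delete one and replace $r$ by $2r\log^4N$. At the end, $r\le L\log^CN$, and every old core lies in a disc $\mathbb D(\mu_j,r)$ around a remaining center. Put $B=r\log^3N$. The centers are more than $B\log N$ apart.

Since $B>2N$, there is a circle $\gamma_j$ around $\mu_j$, with radius in $[6B,7B]$, at distance more than $1$ from $S$. These circles bound disjoint discs and split no block. The new cores are the parts of $S$ that they enclose.

To prove (8), link frequencies of $S$ at distance at most $N^{10}$, and call the components *groups*. A group has diameter at most $N^{11}$, and each part of the layout lies in one group. We work inside a group first and compare groups afterwards.

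### B. Cancellation within a group

Fix a group $\Gamma$. Multiplying by an exponential, we may assume $0\in\Gamma$. Let $q$ be the monic polynomial whose roots are the frequencies in the *old* free blocks of $\Gamma$. Then $\deg q\le m$ and

$$q(D)f_\Gamma=\sum_j u_j.$$

Here $j$ runs over the centers in $\Gamma$, and $u_j\not\equiv0$ has frequencies in $\mathbb D(\mu_j,r)$.

We may assume that each $u_j$ is $(\mu_j,B)$-regular at $\xi$. This follows from (6) with $\theta=1/\log N$, because $N/|I|\le r$. By (6) with $\theta=N^{-2}$, we may also assume that $f_\Gamma$ is $(0,N^{14})$-regular at $\xi$. Over all groups, these assumptions exclude measure at most $C|I|/\log N$. By (5),

$$|Q(D)f_\Gamma(\xi)|\le N^{Cm}|f_\Gamma(\xi)|\tag{9}$$

for every polynomial $Q$ of degree at most $m+P$ with coefficients of size $N^{O(m)}$.

We next bound the $u_j$. Put

$$q_j(\zeta)=\prod_{l\ne j}(\zeta-\mu_l),\qquad v_j=|q_j(\mu_j)u_j(\xi)|.$$

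Expand $q_j$ in powers of $\zeta-\mu_l$, and use (5) and the separation of the centers. This gives

$$|q_j(D)u_j(\xi)|\ge\Big(1-\frac C{\log N}\Big)v_j,\qquad |q_j(D)u_l(\xi)|\le\frac{Cv_l}{\log N}\quad(l\ne j).$$

For the second bound we used the identity

$$q_j(\zeta)=q_l(\mu_l)\,\frac{\zeta-\mu_l}{\mu_l-\mu_j}\prod_{k\ne j,l}\Big(1+\frac{\zeta-\mu_l}{\mu_l-\mu_k}\Big).$$

Choose $j$ with $v_j$ largest. Since $|q_l(\mu_l)|\ge1$, inequality (9) gives

$$\max_l|u_l(\xi)|\le v_j\le2|q_j(D)q(D)f_\Gamma(\xi)|\le N^{Cm}|f_\Gamma(\xi)|.\tag{10}$$

Now consider the Borel transform $F(\zeta)=\sum_{\lambda\in\Gamma}c_\lambda e^{\lambda\xi}/(\zeta-\lambda)$. If $|\zeta-\mu_j|\ge6B$ for all $j$, then

$$q(\zeta)F(\zeta)=\sum_{\lambda\in\Gamma}\frac{q(\zeta)-q(\lambda)}{\zeta-\lambda}\,c_\lambda e^{\lambda\xi}+\sum_j\sum_{k\ge0}\frac{(D-\mu_j)^ku_j(\xi)}{(\zeta-\mu_j)^{k+1}}.$$

For $|\zeta|\le N^{12}$, the first sum is bounded by (9), and the second by (5) and (10). Hence $|q(\zeta)F(\zeta)|\le N^{Cm}|f_\Gamma(\xi)|$.

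For a part $X\subset\Gamma$ of the new layout, $f_X(\xi)=\frac1{2\pi i}\oint F(\zeta)\,d\zeta$. The contour is $\gamma_j$ if $X$ is a core, and the boundary of the $\frac13$-neighborhood of $X$ if $X$ is free. In both cases it has length at most $N^3$ and lies where the last bound holds. It also stays at distance at least $\frac13$ from $S$, so $|q|\ge3^{-m}$ on it. Therefore

$$|f_X(\xi)|\le N^{Cm}|f_\Gamma(\xi)|.\tag{11}$$

### C. Cancellation between groups

The argument for (11) also applies with every block free and $m=N$. Together with (7), it gives

$$\Big|\log|f_\Gamma(\xi)|-\max_{b\subset\Gamma}\ell_b(\xi)\Big|\le CN\log N.$$

If $b$ and $b'$ lie in different groups, the set $|\ell_b-\ell_{b'}|\le N^2$ is a strip of width at most $2N^{-8}$. All these strips together meet $\mathbb S^1$ in measure at most $CN^{-2}$.

Outside them, one $|f_\Gamma|$ exceeds every other by a factor of at least $e^{N^2/2}$. Thus $|f_S|\ge\frac12\max_\Gamma|f_\Gamma|$, and (11) implies (8).

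## IV. Exploiting the curvature of the circle

It suffices to prove (1) on an arc $I_0$ of length $1$, and for large $N$. Choose $P\ge2$ with $2/P<\varepsilon$. After enlarging $N$ by a bounded factor, assume $N=A^{2P}$ with $A$ an integer. Put

$$\sigma=\frac1{NA},\qquad \rho=\frac{\sigma^2}{\log^2N}.$$

For an arc $J$, let $\widetilde J=\{t\xi:\ \xi\in J,\ |t-1|\le\rho\}$. A maximum over an empty set is $-\infty$.

### A. Transient and persistent blocks

Cut an arc $I\subset I_0$ into consecutive subarcs of equal length $s\ge\sigma$. Let $\mathcal F$ be a set of blocks, let $\Phi=\max_{b\in\mathcal F}\ell_b$, and fix a tolerance $T\ge0$.

A block $b\in\mathcal F$ is *hidden* on a subarc $J$ if $\ell_b<\Phi-T$ throughout $\widetilde J$, and *visible* otherwise. It is *transient* on the first two and the last two subarcs on which it is visible. It is *persistent* on the other subarcs on which it is visible. Thus each block is transient on at most four subarcs.

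**Persistent blocks are close.** *If $b$ and $b'$ are persistent on the same subarc $J$, then*

$$|\mu_b-\mu_{b'}|\le6T/s^2.\tag{12}$$

Indeed, removing $J$ and its two neighbors from $I$ leaves two arcs $J_-$ and $J_+$. On each of the connected sets $\widetilde J_-$, $\widetilde J$, $\widetilde J_+$, the function $\ell_b-\ell_{b'}$ takes a value at least $-T$ and a value at most $T$. Each set therefore contains a point where $|\ell_b-\ell_{b'}|\le T$.

The arguments of these three points differ by at least $s$. The width of a triangle inscribed in $\mathbb S^1$ is half the product of its two shorter sides. Since $\rho\le s^2/100$, our three points span a triangle of width at least $s^2/3$. An affine function bounded by $T$ on this triangle has gradient at most $6T/s^2$, which is (12).

### B. Peeling the spectrum

For $0\le k\le P$, divide $I_0$ into arcs of *level* $k$, of length $A^{-k}\ge N^{-1/2}$. Set

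$$m_k=NA^{-k}\log N,\qquad T_k=m_k\log^2N.$$

We assign to arcs $I$ of level $k$ a set $S_I\subset\Lambda$ and a layout of it with at most $k$ cores. We start with $S_{I_0}=\Lambda$ and every block free. An arc $I$ of level $k$ is processed as follows.

1. If its free blocks contain more than $m_k$ frequencies, discard $I$.
2. Otherwise, replace its layout by the one given in Section III, and discard the points where (7) or (8) fails. Let $\mathcal F_I$ be the set of blocks that are still free, and put $\Phi_I=\max_{b\in\mathcal F_I}\ell_b$.
3. If $k<P$, classify $\mathcal F_I$ on the subarcs $J$ of level $k+1$, with tolerance $T_k$. Obtain $S_J$ from $S_I$ by deleting the hidden blocks. Keep the existing cores, collect the persistent blocks (if any) into one new core, and leave the transient blocks free.

By (12), a new core has diameter at most

$$6T_kA^{2k+2}+2N\le7N^{3/2}A\log^3N.$$

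Step 2 enlarges diameters only by powers of $\log N$, and there are boundedly many levels. All cores therefore have diameter at most

$$L=N^{3/2}A\log^CN\le N^2,$$

so Section III does apply at every level.

Summed over the arcs of level $k$, the free blocks contain at most $4^kN$ frequencies. Step 1 thus discards measure at most $4^k/\log N$ at level $k$. Step 2 discards at most $C/\log N$.

Finally, for each core $X$ of an arc of level $P$, choose $\mu_X\in X$. Discard the points of that arc at which $f_X$ is not $(\mu_X,L\log^3N)$-regular. By (6), this costs at most $C/\log N$ in total. Call the remaining points *good*.

**Lower bounds at good points.** Let $\xi$ be good, and let $I_0\supset\dots\supset I_P$ be the arcs containing it. Write $S_k$, $\mathcal F_k$, $\Phi_k$ for their data. By (7) and (8),

$$e^{\Phi_k(\xi)}\le N^{Cm_k}|f_{S_k}(\xi)|.$$

The blocks deleted from $S_k$ contribute at most $Ne^{\Phi_k(\xi)-T_k}\le|f_{S_k}(\xi)|$. By induction, $|f_{S_k}(\xi)|\le2^k|f(\xi)|$. It follows that, for all $k\le P$ and every core $X$ of $I_P$,

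$$\Phi_k(\xi)-T_k\le\log|f(\xi)|,\qquad \log|f_X(\xi)|-T_P\le\log|f(\xi)|.\tag{13}$$

In particular, $f(\xi)\neq0$.

**Upper bounds near the circle.** For a core $X$ of $I_P$, define

$$\psi_X=\max\{\ell_b-T_k:\ k<P,\ b\in\mathcal F_k,\ b\subset X\},\qquad V_X=\max(\log|f_X|,\psi_X).$$

The function $\psi_X$ is finite, since $\mathcal F_0$ contains every block. We claim that

$$\log|f|\le\max\big(\Phi_P,\max_XV_X\big)+\log N\qquad\text{on }\widetilde I_P.\tag{14}$$

Only the deleted blocks need attention. Suppose $b$ was deleted from $S_k$, and let $\eta\in\widetilde I_P$. Then $\ell_b(\eta)<\ell_{b'}(\eta)-T_k$, where $b'\in\mathcal F_k$ attains $\Phi_k(\eta)$.

The sets $\mathcal F_k$ decrease, so $b'$ attains every later maximum at $\eta$ for as long as it is free. Hence $b'$ is never hidden. It ends either in $\mathcal F_P$ or in a core $X$, and accordingly $\ell_b(\eta)\le\Phi_P(\eta)$ or $\ell_b(\eta)\le\psi_X(\eta)$. This proves (14).

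### C. Counting the zeros

Cut each surviving arc of level $P$ into subarcs $J$ of length $\sigma$, and classify its free blocks with tolerance $T=0$. At most $4^{P+1}N$ subarcs have a transient block. We discard them, at a cost of $C/A$ in measure. On any other subarc $J$, (12) shows that at most one block is visible. So $\Phi_P$ is affine, or identically $-\infty$, on $\widetilde J$.

Put

$$H=T_P+2\sigma L\log^3N\le\sqrt N\log^CN.$$

The function $\psi_X(\eta)-\operatorname{Re}(\mu_X\eta)$ is $L$-Lipschitz, and $f_X$ is regular at good points. For every good $\xi\in J$ and every $\eta\in\widetilde J$, we therefore have

$$V_X(\eta)\le V_X(\xi)+\operatorname{Re}\big(\mu_X(\eta-\xi)\big)+H.\tag{15}$$

If $J$ contains good points, fix one of them, $\xi_J$, and define

$$\alpha(\eta)=\max\Big(\Phi_P(\eta),\ \max_X\big[V_X(\xi_J)+\operatorname{Re}\big(\mu_X(\eta-\xi_J)\big)\big]\Big).$$

On $\widetilde J$, this is a maximum of at most $P+1$ affine functions. Using (14), and (15) with $\xi=\xi_J$, we get the first inequality below. Using (13), and (15) with $\eta=\xi_J$, we get the second:

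$$\log|f|\le\alpha+2H\ \text{ on }\widetilde J,\qquad \log|f|\ge\alpha-2H\ \text{ at the good points of }J.\tag{16}$$

Discard the points of $J$ within $2\rho$ of its ends, and those within $\rho$ of a line on which two distinct affine pieces of $\alpha$ agree. They have measure at most $C\sqrt\rho=C\sigma/\log N$. Let $G$ be the set of all good points still remaining. Then $|I_0\setminus G|\le C/\log N$.

For $\xi\in G$, the disc $\mathbb D(\xi,\rho)$ lies in $\widetilde J$, and $\alpha$ is affine, hence harmonic, on it. By (16) and Jensen's formula, $f$ has at most $CH$ zeros in $\mathbb D(\xi,\rho/2)$.

Apply this to a maximal $\rho/4$-separated subset of $G$. The number of zeros within $\rho/4$ of $G$ is then at most

$$CH/\rho\le N^{5/2+1/P}\log^CN.$$

Let $\delta=N^{-5/2-2/P}$, which is less than $\rho/4$. The points of $G$ within $\delta$ of a zero have measure at most $N^{-1/P}\log^CN$. Since $2/P<\varepsilon$, this proves (1).

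### D. Maximal invariance of the sampled ANSIG

Let $\boldsymbol z,\boldsymbol w\in\mathbb C^n$ be distinct bags, and let $f=a(\boldsymbol z,\cdot)-a(\boldsymbol w,\cdot)$. Given $K\ge C_\varepsilon n^{5/2+\varepsilon}$, let $N$ be the largest integer with $N^{5/2+\varepsilon}\le K/2$. If $C_\varepsilon$ is large enough, then $N\ge2n$, so (1) applies to $f$.

If $f$ vanishes at an admissible node $\xi_k$, the arc of length $2/K$ centered at $W_K^k$ lies in the set measured in (1). These arcs are disjoint. Hence

$$\#\{k:\ a(\boldsymbol z,\xi_k)=a(\boldsymbol w,\xi_k)\}\le C'_\varepsilon\frac K{\log K}.$$

This is less than $K$ when $C_\varepsilon$ is large, which proves the maximal invariance.

The same bound shows that any fixed positive fraction of the samples determines the shape, once $K$ is also large in terms of that fraction. An affine change of $\xi$ preserves the number of terms, so the result holds on circles of any center and radius.

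## V. Sensitivity to node perturbations

### A. Illustration

The two-term sum $e^{K(\xi-1)}-1$ has zeros spaced $2\pi/K$ apart on the tangent line at $1$. They stay within $O(1/K)$ of the roots of unity along an arc of length $K^{-1/2}$. Following the circle by tangents thus costs about $K^{1/2}$ terms, which suggests that the exponent should be $2$.

To do better, we bend the line of zeros. Multiplying $\xi^K$ by a suitable Gaussian turns it, locally, into a single exponential. A periodic sum of such Gaussians is itself close to a short exponential sum, by Jacobi's transformation of the theta function. This lets about $K^{1/5}$ terms follow an arc of length about $K^{-1/5}$.

For bounded $K$, (2) follows from linear algebra with $K+1$ terms. We therefore fix $\kappa$, choose $\tau>0$ small in terms of $\kappa$, and let $K\to\infty$. In this section $C$ is absolute. Put

$$M=K^{1/5},\qquad d=K^{-2/5},\qquad \varphi=\sqrt{\kappa/K},$$

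so that $Kd^2=M$. We first treat the $K$-th roots of unity $\omega$ with $|\omega-1|\le\tau/M$.

### B. Bending a line of zeros

For $t\in\mathbb Z$, let $p_t=1+itd$ and

$$G_t(\xi)=e^{K(\xi-p_t)^2/2},\qquad E_t(\xi)=p_t^K\,e^{K(\xi/p_t-1)}.$$

Poisson summation gives

$$\sum_{t\in\mathbb Z}G_t(\xi)=\sqrt{\frac{2\pi}M}\sum_{j\in\mathbb Z}e^{-2\pi^2j^2/M}\,e^{2\pi j(\xi-1)/d}.\tag{17}$$

Let $\Theta$ be the right side truncated to $|j|\le M$. If $|\operatorname{Re}\xi-1|\le d$, the truncation error is $O(e^{-13M})$. Define

$$g=\sum_{|t|\le2\tau M}E_t-\Theta.$$

This is an exponential sum with at most $CM$ terms.

For $|t|\le2\tau M$, the function $\log(\xi^KG_t/E_t)$ and its derivative vanish at $p_t$. Its second derivative is $K(1-\xi^{-2})$, which has modulus at most $C\tau K/M=C\tau/d^2$ on $\mathbb D(1,2\tau/M)$. On that disc,

$$E_t=\xi^KG_t\,e^{r_t},\qquad |r_t(\xi)|\le C\tau|\xi-p_t|^2/d^2.\tag{18}$$

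Two Gaussians have equal modulus at the heights $(t+\frac12)d$, so these heights need separate treatment. For each such height in $[-2\tau/M,2\tau/M]$, *mark* a root of unity near $1$ whose imaginary part is closest to it. There are at most $CM$ marks. Call $\omega$ *special* if its angular distance to some mark is at most $\varphi$, and *ordinary* otherwise.

**Zeros near ordinary roots.** Let $\omega$ be ordinary, and let $t_0$ be the integer nearest to $\operatorname{Im}\omega/d$. For $\xi=1+x+iy$ in $\mathbb D(\omega,1/K)$ and large $K$, we have $|x|\le d$ and $|y-t_0d|\le(d-\varphi)/2$. With $j=|t-t_0|$, it follows that

$$(y-td)^2-(y-t_0d)^2\ge j(j-1)d^2+jd\varphi\ge j^2d\varphi.$$

Consequently,

$$|G_t/G_{t_0}|\le e^{-j^2Kd\varphi/2},\qquad |G_{t_0}|\ge e^{-M/8},\qquad |r_t|\le C\tau(j+1)^2.$$

Since $Kd\varphi=\sqrt\kappa\,K^{1/10}\to\infty$, equations (17) and (18) give

$$\left|\frac{g(\xi)}{G_{t_0}(\xi)}-(\xi^K-1)\right|\le C\tau+o(1)\qquad\text{on }\mathbb D(\omega,1/K),$$

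uniformly in $\omega$. If $\tau$ is small enough, Rouché's theorem provides a zero of $g$ at distance less than $\kappa/(8K)$ from $\omega$.

### C. Patching and gluing

**Zeros near special roots.** For a mark $\nu$, let $h_\nu(\xi)=e^{K(\xi/\nu-1)}-1$. A special root has the form $\omega=\nu e^{i\vartheta}$, where $|\vartheta|\le\varphi$ and $K\vartheta\in2\pi\mathbb Z$. The function $h_\nu$ vanishes at $\nu(1+i\vartheta)$, which is within $\vartheta^2/2\le\kappa/(2K)$ of $\omega$.

We have now selected a zero for each root in the arc. To combine them, consider

$$g(\xi)+\sum_\nu \exp\Big(R\Big(\frac\xi\nu-1+\frac\kappa{8K}\Big)\Big)h_\nu(\xi),\qquad R\to+\infty.\tag{19}$$

At the zero selected for an ordinary root, every exponent in (19) has negative real part, because $\cos\varphi\le1-\kappa/(3K)$. At the zero selected for a special root, the exponent of its own mark has positive real part. The other exponents have negative real part there, because the other marks are at angular distance at least $d/2$, and $Kd^2\to\infty$.

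Near each selected zero, therefore, (19) converges uniformly to $g$, or to the relevant $h_\nu$ after division by an exponential. By Hurwitz's theorem, for large $R$ it is a nonzero sum with a zero at distance less than $\kappa/K$ from every root in the arc. It has at most $CM$ terms.

**The whole circle.** Split the $K$ roots into at most $CM/\tau$ consecutive runs, each of diameter at most $\tau/M$. Rotating the construction by a root in the $l$-th run gives a sum $g_l$ for that run.

Inscribe in $\mathbb S^1$ the polygon whose vertices lie midway between consecutive runs. Let its $l$-th side lie on the line $\operatorname{Re}(\beta_l\xi)=1$. In the open sector spanned by that side, $\operatorname{Re}(\beta_l\xi)$ is strictly larger than every other $\operatorname{Re}(\beta_k\xi)$. The selected zeros of $g_l$ lie in this sector, since $\kappa/K<\sin(\pi/K)$. By Hurwitz's theorem again,

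$$f(\xi)=\sum_le^{R'\beta_l\xi}g_l(\xi)$$

is nonzero and satisfies (2) for large $R'$. It has at most $CM^2/\tau=C_\kappa K^{2/5}$ terms, as required.

### D. Distinct shapes with equal samples

Let $K\le(n/C_\kappa)^{5/2}$. Write the sum in (2) as $f=\sum_{m=1}^nc_me^{\lambda_m\xi}$, padding with zero coefficients if necessary. Put $w_m=\lambda_m$ and $z_m=\lambda_m+tc_m$. As $t\to0$,

$$\frac nt\big(a(\boldsymbol z,\xi)-a(\boldsymbol w,\xi)\big)\longrightarrow\xi f(\xi)$$

locally uniformly. For small $t\neq0$, the two bags are therefore distinct. By Hurwitz's theorem, their signatures agree at nodes $\xi_k$ with $|\xi_k-W_K^k|<\kappa/K$.

This proves the second half of the sampling statement. It also shows that the exponent stays $5/2$ if the permitted displacement is reduced by any constant factor.

## VI. Conclusion

Sampling the ANSIG on a circle rules out aliasing at every scale: $n^{5/2+o(1)}$ samples determine all bags of $n$ points. The exponent is exact for the gaps left by the zeros of exponential sums, and for sampling at nodes known to within a fixed fraction of their spacing.

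Two questions remain open. Our lower bound moves the nodes, so it does not determine the least $K$ for the *exact* roots of unity. For those we have the upper bound $n^{5/2+o(1)}$ and the lower bound $K\ge n$ given by dimension, and any improvement of the exponent must use the precise positions of the nodes. We also do not know whether the factor $N^{\varepsilon}$ can be removed from the size of the largest gap.
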